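# Minimum Cut or NP-Hard: Relaxed Destructive Control for Symmetric, Separable and Deletion-Immune Rules in Group Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In Group Identification, a social rule turns the mutual opinions of a set of individuals into a socially qualified subset. The complexity of attacking such rules has been studied for a few named rules and families. We treat all rules that are symmetric, evaluate unconnected parts of a society separately, and are immune to constructive control by deleting individuals. For every such rule, relaxed destructive control by deleting individuals is a minimum vertex cut problem or is NP-hard. Among the rules that are also monotone and respect consensus, exactly 14 give a cut problem.

Suppose in addition that an individual's status depends neither on their opinions about others nor on people from whom no path of qualifications leads to them. Then ordinary destructive deletion and destructive bribery, priced or unpriced, are polynomial-time solvable for 16 explicit rules and NP-hard for all others.

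These results rest on a general theorem. For every class of finite relational structures that is closed under induced substructures and disjoint unions, vertex deletion is a minimum vertex cut problem or is NP-hard. Under the Exponential Time Hypothesis, the dichotomy fails if closure under disjoint unions is dropped.

## 1 Introduction

A club or a profession often has no outside authority that decides who belongs to it. Membership must then be derived from what the people involved think of one another. Kasher and Rubinstein [18] formalized this task, now called *Group Identification*. Every individual qualifies or disqualifies every individual, including themselves, and a *social rule* selects the *socially qualified* ones.

Consider a club that admits everyone who claims membership and then, round after round, everyone recommended by a member. An attacker who wants to keep certain people out has to interrupt all chains of recommendations leading to them. This is a minimum cut problem. The club could respond by demanding two recommendations, by limiting the number of rounds, or by counting only recommendations that are returned. Which changes make the attack hard?

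Junker [17] points out that it remains open what makes some attacks hard and some rules immune. We answer the hardness question for a large class of rules at once.

### 1.1 Relevant social rules

The club above uses the liberal-start-respecting (LSR) rule [18, 7]. This rule ignores names, evaluates unconnected parts of a society separately, and never makes anyone a member because someone else has left. We call rules with these three properties *regular*.

The regular rules include the consent rules [22] with $t=1$, all the modifications suggested above, and uncountably many others. They do not include the consent rules with $t\ge 2$, the consensus-start-respecting rule, or the iterative consensus rules of [17].

### 1.2 Manipulative attacks

Our attacker is mostly *destructive*: they are given a set of targets, none of whom should end up socially qualified. In control by deleting individuals, they remove a limited number of non-targets. In the *relaxed* variant introduced in [17], they may also remove targets. In bribery, they pay individuals to change their opinions. The minimum cost of such an attack also measures how secure the targets' membership is [6].

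### 1.3 Related work

Yang and Dimitrov [23] began the study of control in Group Identification. Erdélyi, Reger and Yang [8] added destructive objectives and bribery, and solved destructive deletion for LSR with vertex separators. Boehmer et al. [6] treated priced bribery. Junker [17] showed that relaxed destructive deletion is polynomial-time solvable for LSR and NP-complete for consent rules with $s\ge2$. Classifications of whole classes of rules are familiar from voting, for example [15].

Lewis and Yannakakis [19] proved that vertex deletion is NP-hard for every nontrivial hereditary property of graphs or digraphs. Foucaud et al. [11] adapted this to loopless edge-coloured graphs. In these results all vertices are alike. Here self-opinions and targets distinguish vertices, and nontrivial easy cases appear. Classifications with such easy cases are known for bipartite graphs [24] and for vertex deletion to list homomorphisms [9]. Our results for LSR with a bounded number of rounds recover known thresholds for length-bounded cuts [20, 2].

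In database resilience, tuples are deleted instead of vertices [12, 5, 4]. Amarilli et al. [1] solve resilience by minimum cuts for path queries given by local languages. They prove hardness when two forbidden paths cross and cannot be recombined.

We borrow several ideas. Gluing copies of an extremal obstruction comes from [19]. Gadgets that act like odd paths are used in [12, 1], and the crossing step in Lemma 2 is a vertex analogue of the one in [1]. The parity argument after Lemma 1 is Harary's [14]. Placing a new target behind the old ones, as in Fact 4.4, is adapted from [17].

### 1.4 Our contributions

Theorem 1 classifies vertex deletion for all hereditary properties of finite relational structures that are closed under disjoint unions. There may be infinitely many obstructions, of any shape, and the property need not be decidable. Unless the property just forbids paths from sources to sinks along locally defined arcs, the problem is NP-hard. To our knowledge, this is new already for vertex-coloured graphs. Unlike [19, 24], we need closure under disjoint unions, and Theorem 5 shows why.

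Table 1 lists the consequences for Group Identification. The terms are defined in Sections 3 and 5.

| Rules | Problem | Polynomial-time cases | Reference |
|---|---|---|---|
| regular | relaxed destructive deletion | finitely many rules, given by cut properties | Theorem 2 |
| regular, consensus | relaxed destructive deletion | chain rules | Theorem 3 |
| regular, consensus, monotone | relaxed destructive deletion | 14 rules | Corollary 1 |
| referral rules | destructive deletion; destructive bribery, priced or unpriced | 16 rules | Theorem 4 |
| regular | constructive adding | rules that use only self-opinions (immune) | Observation 2 |

*Table 1: In each row, the problem is NP-hard for every other rule of the class.*

### 1.5 Organisation

Sections 2 to 4 contain the definitions. Section 5 proves the general theorem. Section 6 applies it to relaxed deletion, and Section 7 treats the classical attacks. Section 8 shows that separability is needed, and Section 9 concludes.

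## 2 Basic definitions and notation

### 2.1 Structures and operations on structures

Fix finitely many relation symbols of positive arity. A *structure* $G$ consists of a finite vertex set $V(G)$ and a set of *facts*. A fact is a relation symbol applied to a tuple of vertices, possibly with repetitions. The induced substructure $G[W]$ keeps the vertices in $W$ and the facts inside $W$. We write $G-U$ for $G[V(G)\setminus U]$.

Two distinct vertices are *adjacent* if they occur in a common fact. Connectivity, leaves and blocks refer to this adjacency graph. A *leaf* is a vertex of degree one. A *block* is a bridge or a maximal 2-connected subgraph.

The *colour* of a vertex $v$ is the isomorphism type of $G[\{v\}]$. The *type* of a pair $(u,v)$ of distinct vertices is the isomorphism type of $G[\{u,v\}]$ with $u$ marked as first. A type is a *link* if $u$ and $v$ are adjacent in $G[\{u,v\}]$. There are finitely many colours and links. To *glue* structures, we take their disjoint union and identify specified vertices of equal colour.

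A *property* $\Pi$ is an isomorphism-closed class of structures that contains the empty structure. Its members are called *safe*. It is *hereditary* if it is closed under induced substructures, and *additive* if it is closed under disjoint unions.

An *obstruction* is an unsafe structure whose proper induced substructures are all safe. For a hereditary additive property, obstructions are connected, and a structure is safe exactly when it has no induced obstruction. A *solution* for $G$ is a set $U$ such that $G-U$ is safe. We write $\tau(G)$ for the minimum size of a solution.

### 2.2 NP-hard problems

Let $\operatorname{vc}(\Gamma)$ be the minimum size of a vertex cover of a simple graph $\Gamma=(V,E)$. We use the following known results.

- Vertex Cover is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(|V|+|E|)}$ [16].
- Replacing every edge by a path with $2j+1$ edges increases $\operatorname{vc}$ by exactly $j|E|$ [21].
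- For every constant $r\ge1$, it is NP-hard to distinguish Set Cover instances that have a cover of at most $k$ sets from those that have no cover of at most $rk$ sets [3].

### 2.3 Group Identification notation

A *profile* over a finite set $N$ of $n$ individuals is a map $\varphi:N\times N\to\{-1,1\}$. If $\varphi(a,b)=1$, then $a$ *qualifies* $b$, and $a$ is a *qualifier* of $b$. These pairs are the arcs of the *qualification graph*. An individual is *silent* if they qualify nobody, not even themselves.

## 3 Social rules

A social rule $f$ assigns a set $f(N,\varphi)\subseteq N$ to every finite set $N$ and profile $\varphi$. For $T\subseteq N$, we write $f(T,\varphi)$ for its value on the restriction of $\varphi$ to $T$. We omit $\varphi$ when it is clear.

**Regular rules.** A rule is *regular* if it has the following three properties.

- *Symmetry:* it commutes with renaming individuals.
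- *Separability:* if $N$ is split into $N_1$ and $N_2$ with no qualification between the parts, then $f(N)=f(N_1)\cup f(N_2)$.
- *Deletion immunity:* $T\subseteq N$ implies $f(T)\subseteq f(N)$.

The last property says exactly that $f$ is immune to constructive control by deleting individuals. Equivalently, $f$ is immune to destructive control by adding individuals.

**Referral rules.** Some results use further axioms.

- *Consensus:* an individual qualified by everyone is socially qualified, and an individual qualified by nobody is not.
- *Monotonicity:* changing any entry of $\varphi$ from $-1$ to $1$ removes nobody from $f(N,\varphi)$.
- *Upstream dependence:* the status of $x$ does not depend on the opinions of $x$ about others. It also does not change when we delete another individual from whom the qualification graph has no directed path to $x$.

A *referral rule* is a regular rule that satisfies these three axioms.

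**Example 1.** Start with all self-qualifiers, and in each round add everyone who is qualified by a current member. Stopping after $k$ rounds gives the rule $f^{\mathrm{LSR}}_k$, and never stopping gives $f^{\mathrm{LSR}}$. The rule $f^{\mathrm{LSR}}_0$ is the *liberal rule*. All of these are referral rules, as are the versions that require several qualifying members.

For any $I\subseteq\{2,3,\dots\}$, another referral rule admits $x$ if $x$ qualifies themselves or has a qualifier on a directed cycle that avoids $x$ and has its length in $I$. Hence there are uncountably many referral rules.

The consent rule $f^{(s,1)}$ admits the self-qualifiers who have at least $s$ qualifiers. It is regular.

**Chain rules.** The *step* from $a$ to $b$ is $\to$ if only $a$ qualifies $b$, it is $\leftarrow$ if only $b$ qualifies $a$, and it is $\leftrightarrow$ if both do. A chain rule has four parameters $D,F,M,L\subseteq\{\to,\leftarrow,\leftrightarrow\}$ (direct, first, middle, last) with
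$$F\subseteq D\qquad\text{and}\qquad M\subseteq L .$$
A *chain* is a sequence $a_0,\dots,a_k$ of distinct individuals in which $a_0$, and only $a_0$, is a self-qualifier, and one of the following holds:

- $k=0$;
- $k=1$ and the step is in $D$;
- $k\ge2$, the first step is in $F$, the last is in $L$, and all others are in $M$.

An individual is socially qualified if and only if some chain ends in them. By the two inclusions, every initial segment of a chain is a chain.

Chain rules are regular. Taking all four sets equal to $\{\to,\leftrightarrow\}$ gives $f^{\mathrm{LSR}}$, and then emptying $M$ gives $f^{\mathrm{LSR}}_2$.

## 4 Problem definitions

**$f$-Relaxed Destructive Group Control by Deleting Individuals (R-DGCDI)**
**Given:** $N$, $\varphi$, a set $A^-\subseteq N$ of targets, and a budget $\ell$.
**Question:** Does some $U\subseteq N$ with $|U|\le\ell$ satisfy $A^-\cap f(N\setminus U,\varphi)=\emptyset$?

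The non-relaxed problem **DGCDI** also requires $U\cap A^-=\emptyset$.

**$f$-Destructive Group Bribery (DGB)**
**Given:** $N$, $\varphi$, $A^-$ and $\ell$.
**Question:** Can the opinions of at most $\ell$ individuals be changed so that no target is socially qualified?

In *priced* DGB, each individual has a positive integer price, and $\ell$ bounds the total price.

**$f$-Constructive Group Control by Adding Individuals (CGCAI)**
**Given:** $N$, $\varphi$, sets $A^+\subseteq T\subseteq N$, and $\ell$.
**Question:** Does some $U\subseteq N\setminus T$ with $|U|\le\ell$ satisfy $A^+\subseteq f(T\cup U,\varphi)$?

**$\Pi$-Deletion**
**Given:** A structure $G$ and a budget $\ell$.
**Question:** Is $\tau(G)\le\ell$?

The rule or property is fixed and need not be computable. If it can be evaluated in polynomial time, our NP-hardness results give NP-completeness.

## 5 Vertex deletion is a minimum cut problem or NP-hard

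Let $S$ and $Z$ be sets of colours, and let $R$ be a set of links. A *route* is a sequence $v_0,\dots,v_k$ of distinct vertices, with $k\ge0$, such that $v_0$ has its colour in $S$, $v_k$ has its colour in $Z$, and each pair $(v_{i-1},v_i)$ has its type in $R$. A route need not be an induced path. We call $\Pi$ a *cut property* if, for some $(S,Z,R)$, the safe structures are exactly those without a route.

We say that $\Pi$ *encodes Vertex Cover* if there is a constant $\lambda$ with the following feature. From any graph $\Gamma=(V,E)$, one can build in polynomial time a structure $G$ with $O(|V|+|E|)$ vertices and
$$\tau(G)=\operatorname{vc}(\Gamma)+\lambda|E| .$$

**Theorem 1.** *Every hereditary additive property $\Pi$ is a cut property or encodes Vertex Cover. In the first case, $\Pi$-Deletion is solved by one minimum vertex cut computation, even with vertex prices. In the second case, it is NP-hard and, under ETH, cannot be solved in time $2^{o(|V(G)|)}$.*

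The complexity claims follow directly from the definitions. For a cut property, draw an arc for each pair whose type is in $R$. Add a source with arcs to all $S$-coloured vertices, and a sink with arcs from all $Z$-coloured vertices. The solutions are exactly the source–sink separators. The lower bounds follow from Section 2.2.

It remains to prove the first sentence. Throughout this section, $\Pi$ is hereditary and additive.

### 5.1 Finding sources and sinks

A *leaf colour* is the colour of a leaf of some obstruction. Let $u\ne v$ be vertices of a structure $H$, both with leaf colours. They need not be leaves of $H$. We define two kinds of *gadgets* with *ports* $u$ and $v$.

- $(H,u,v)$ is a *conflict* if $H$ is an obstruction.
- $(H,u,v)$ is an *agreement* if $\tau(H)=1$, both $H-u$ and $H-v$ are unsafe, and $H-\{u,v\}$ is safe.

The minimum size of a solution for $H$ that must contain prescribed ports is as follows.

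| Prescribed ports | none | one | both |
|---|---|---|---|
| conflict | 1 | 1 | 2 |
| agreement | 1 | 2 | 2 |

The *gadget graph* has the leaf colours as vertices. Each gadget gives an edge, possibly a loop, between the colours of its ports.

**Lemma 1.** *Suppose the gadget graph has a closed walk with $p$ conflicts and $q$ agreements, where $p$ is odd. Then $\Pi$ encodes Vertex Cover with $\lambda=p+q+(p+2q-1)/2$.*

**Proof.** Let $r=p+q$, and let the walk visit the colours $\gamma_0,\dots,\gamma_r=\gamma_0$. Given $\Gamma=(V,E)$, replace every edge by a path with $r$ edges, and label its nodes $\gamma_0,\dots,\gamma_r$. Call the resulting graph $\Gamma'$.

For each leaf colour $\gamma$, fix an obstruction $J_\gamma$ with a leaf $d_\gamma$ of colour $\gamma$. Let $h_\gamma$ be the neighbour of $d_\gamma$. We build $G$ as follows.

- For each node $z$ with label $\gamma$, take a copy $W_z$ of $J_\gamma-d_\gamma$. Call its copy of $h_\gamma$ the *hub* of $z$.
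- For each edge $e$ that is the $i$-th edge of its path, take a copy $H_e$ of the $i$-th gadget. Assign its ports to the two ends of $e$, matching colours to labels.
- Join each port to the hub of its node by copies of the facts that join $d_\gamma$ to $h_\gamma$.

Thus $W_z$ together with any one port assigned to $z$ induces an obstruction.

For $X\subseteq V(\Gamma')$, let $c_e(X)$ be the minimum size of a solution for $H_e$ that contains all its ports assigned to nodes outside $X$. We claim that
$$\tau(G)=\min_X\Big(|X|+\sum_e c_e(X)\Big).\tag{1}$$

Given a solution $U$, let $X$ be the set of nodes $z$ for which $U$ meets $W_z$. Every port assigned to a node outside $X$ lies in $U$. This proves "$\ge$".

Conversely, given $X$, delete the hubs of the nodes in $X$, and delete a set attaining $c_e(X)$ from each $H_e$. Every connection between a hub and a port loses an end. What remains is a disjoint union of safe structures, which proves "$\le$".

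By the table, $\sum_e c_e(X)=r|E|+b(X)$. Here $b(X)$ counts the conflict edges with both ends outside $X$ and the agreement edges with at least one end outside $X$.

Obtain $\Gamma''$ from $\Gamma'$ by subdividing each agreement edge once. Every $X$ extends to a vertex cover of $\Gamma''$ by adding one vertex per counted edge. Conversely, let $C$ be a vertex cover of $\Gamma''$ and put $X=C\cap V(\Gamma')$. Then no conflict edge is counted, and every counted agreement edge has its subdividing vertex in $C$. Hence $\min_X(|X|+b(X))=\operatorname{vc}(\Gamma'')$.

Finally, $\Gamma''$ arises from $\Gamma$ by replacing each edge with a path of odd length $p+2q$. Section 2.2 now gives the formula. ∎

For the rest of this section, **assume that $\Pi$ does not encode Vertex Cover**. Then every closed walk in the gadget graph has an even number of conflicts. In each component, fix a colour and sort the colours by the parity of the number of conflicts on a walk from it. This partitions the leaf colours into sets $S$ and $Z$ such that conflicts join different sides and agreements join equal sides. In particular:

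- **(P1)** An obstruction has at most one $S$-coloured vertex and at most one $Z$-coloured vertex.
- **(P2)** No agreement has an $S$-coloured port and a $Z$-coloured port.

A *path obstruction* is an obstruction whose adjacency graph is a path with at least two vertices. By (P1), one end is $S$-coloured, the other is $Z$-coloured, and no inner vertex has a leaf colour. Orient each path obstruction from $S$ to $Z$, and let $R$ be the set of types of consecutive pairs in path obstructions.

From now on, routes refer to this triple $(S,Z,R)$. No link in $R$ ends in a colour of $S$ or starts in a colour of $Z$.

### 5.2 Every route is unsafe

A *bare path* is a structure on vertices $v_0,\dots,v_k$, with $k\ge1$, in which all consecutive pairs have types in $R$ and every fact lies within a consecutive pair. Path obstructions are bare paths.

The inner vertices of a bare path do not have leaf colours. Each of its vertices is safe by itself, because its colour occurs in a path obstruction. An obstruction inside a bare path is therefore a subpath with two leaf-coloured ends. So it must be the whole path.

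**Lemma 2.** *Every structure that contains a route is unsafe.*

**Proof.** We first prove a claim that allows us to remove attached paths.

*Claim.* Let $y$ be a vertex of a structure $H$ whose colour is not a leaf colour. Let $X$ be a bare path from an $S$-coloured vertex $u$ to $y$, and let $Y$ be a bare path from $y$ to a $Z$-coloured vertex $v$. Write $+$ for gluing at $y$. If $H+X$ and $H+Y$ are unsafe, then $H$ is unsafe.

Suppose that $H$ is safe, and put $G=H+X+Y$. Both $G-u$ and $G-v$ are unsafe. The structure $G-y$ is the disjoint union of the safe structures $H-y$, $X-y$ and $Y-y$. Hence $\tau(G)=1$.

Suppose $G-\{u,v\}$ contained an obstruction $K$. Since $H$ is safe, $K$ would meet $X-y$ or $Y-y$. On that path, the vertex of $K$ farthest from $y$ would be a leaf of $K$, although it has no leaf colour. So $G-\{u,v\}$ is safe. Thus $(G,u,v)$ is an agreement, contrary to (P2). This proves the claim.

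Now let $v_0,\dots,v_k$ be a route. Since $S\cap Z=\emptyset$, we have $k\ge1$. By heredity, we may assume that the route contains all vertices of the structure. Call a fact a *chord* if it contains two non-consecutive vertices of the route. We use induction on the number of chords.

*Case 1: There is no chord.* We show for $i=1,\dots,k$ that $v_0,\dots,v_i$ is an initial segment of some path obstruction. For $i=1$ this holds by the definition of $R$, since an $S$-coloured vertex can only come first.

Let $1\le i<k$, and let $P$ be a path obstruction that starts with $v_0,\dots,v_i$. Let $P'$ be a path obstruction with a consecutive pair of the same type as $(v_i,v_{i+1})$. In both, the vertex $y$ corresponding to $v_i$ is an inner vertex.

Let $H$ consist of the part of $P$ up to $y$, followed by the part of $P'$ from $y$ on. Let $X$ be the part of $P'$ up to $y$, and let $Y$ be the part of $P$ from $y$ on. Then $H+X$ contains $P'$, and $H+Y$ contains $P$. By the claim, the bare path $H$ is unsafe. So it is a path obstruction, and it starts with $v_0,\dots,v_{i+1}$.

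For $i=k$, the segment ends in a $Z$-coloured vertex and is therefore the whole obstruction.

*Case 2: Some chord contains $v_i$ and $v_j$ with $j\ge i+2$.* Let $H$ be the given structure and put $y=v_{i+1}$. Let $X$ and $Y$ be chord-free copies of $v_0,\dots,y$ and of $y,\dots,v_k$.

In $H+X$, the path $X$ followed by $v_{i+2},\dots,v_k$ is a route. It has fewer chords, because it avoids the original $v_i$. In $H+Y$, the sequence $v_0,\dots,v_i$ followed by $Y$ is a route with fewer chords, because it avoids the original $v_j$. By induction both structures are unsafe, and by the claim so is $H$. ∎

### 5.3 Every larger obstruction contains a route

**Lemma 3.** *Every obstruction with at least two vertices contains a route.*

**Proof.** Call a structure *clean* if it has no route and each of its vertices is safe by itself. Suppose that a clean obstruction exists. Choose one, $K$, that minimizes the number $\beta$ of vertices in a largest block. Subject to this, minimize the number $\mu$ of largest blocks.

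If $\beta=2$, then $K$ is a tree. By (P1) it has at most two leaves. So it is a path obstruction and contains a route. Hence $\beta\ge3$. We derive a contradiction by encoding Vertex Cover.

Root the block tree of $K$ at a largest block, and let $B$ be a largest block of maximum depth. For $z\in B$, let $K_z$ be induced by the vertices reachable from $z$ without using an edge of $B$. These parts partition $V(K)$. The vertices of a fact are pairwise adjacent, so every fact lies inside $B$ or inside one $K_z$.

Let $a$ be the cut vertex of $B$ towards the root, or any vertex of $B$ if $B$ is the root. The other $\mu-1$ largest blocks all lie in $K_a$. Choose two further vertices $b,c\in B$.

For distinct $z,z'\in\{a,b,c\}$, obtain $K^{zz'}$ from $K$ by deleting the vertices of $K_z-z$ and of $K_{z'}-z'$. Gluing $K_z$ and $K_{z'}$ back onto $K^{zz'}$ restores $K$.

Given $\Gamma=(V,E)$, obtain $\Gamma'$ by replacing each edge with a path whose four nodes are labelled $a,b,c,a$. We build $G$ from the following *pieces*.

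- For each node $w$ with label $z$, take a copy of $K_z$ and name its copy of $z$ also $w$.
- For each edge $ww'$ with labels $z,z'$, take a copy of $K^{zz'}$ and identify its vertices $z,z'$ with $w,w'$.

Mapping each vertex to its original in $K$ preserves colours and links. A route in $G$ would map to a walk in $K$ that can be shortened to a route. Hence $G$ is clean. We show that $\tau(G)=\operatorname{vc}(\Gamma')$, which equals $\operatorname{vc}(\Gamma)+|E|$.

($\ge$) The piece of an edge and the pieces of its two ends induce a copy of $K$, which every solution must meet. Replace each deleted vertex in a node piece by that node. Replace each other deleted vertex by an end of its edge. The result is a vertex cover of $\Gamma'$.

($\le$) Let $C$ be a vertex cover of $\Gamma'$. For a node $w\notin C$, let $H_w$ consist of the piece of $w$ and the pieces of its edges, without their other ends. Then $G-C$ is a disjoint union of the structures $H_w$ and of proper induced substructures of $K$. The latter are safe.

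Suppose that some $H_w$ contains an obstruction $K'$. Then $K'$ is clean. The pieces in $H_w$ meet only in $w$, so each block of $K'$ lies in one piece. A block of $K'$ with at least $\beta$ vertices must therefore occupy exactly the vertices of a copy of a largest block of $K$. This block is not $B$, because no piece in $H_w$ retains all of $B$. So it lies in a copy of $K_a$.

There is only one full copy of $K_a$ in $H_w$. If $w$ has label $a$, it is the piece of $w$. Otherwise, it lies in the unique copy of $K^{bc}$ at $w$. All other pieces contain at most the vertex $a$ of $K_a$.

Thus $K'$ has no block with more than $\beta$ vertices, and at most $\mu-1$ blocks with $\beta$ vertices. This contradicts the choice of $K$. So $G-C$ is safe.

We have shown that $\Pi$ encodes Vertex Cover, contrary to our assumption. ∎

**Proof of Theorem 1.** If $\Pi$ does not encode Vertex Cover, then by Lemmas 2 and 3 a structure is unsafe exactly when it has a route or an unsafe single vertex. Add the colours of unsafe single vertices to both $S$ and $Z$. These colours occur in no link of $R$, so the only new routes are those single vertices. Hence $\Pi$ is a cut property. ∎

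We will repeatedly use one simple feature of cut properties.

**Observation 1.** *If a cut property has an unsafe structure in which all vertices have the same colour, then a single vertex of this colour is unsafe.*

**Proof.** The structure has a route, so the colour lies in $S\cap Z$. ∎

## 6 Relaxed group control by deleting individuals

View $(N,\varphi,A^-)$ as a structure with a binary relation for qualifications and a unary relation for targets. For a symmetric rule $f$, let $\Pi_f$ be the property $A^-\cap f(N,\varphi)=\emptyset$. There are four colours. We write $\oplus$ for a self-qualifier and $\ominus$ for a self-disqualifier, and we add a star for targets.

**Theorem 2.** *Let $f$ be a regular rule. If $\Pi_f$ is a cut property, then $f$-R-DGCDI can be solved in time $O(n^{2.5})$. This is the case for only finitely many regular rules. For every other regular rule, $f$-R-DGCDI is NP-hard and, under ETH, cannot be solved in time $2^{o(n)}$.*

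**Proof.** Deletion immunity makes $\Pi_f$ hereditary, and separability makes it additive. The problem $f$-R-DGCDI is $\Pi_f$-Deletion, so Theorem 1 applies. A minimum separator can be found in time $O(n^{2.5})$ [10]. There are finitely many triples $(S,Z,R)$, and $\Pi_f$ determines $f$. ∎

For $f^{(s,1)}$ with $s\ge2$, apply Observation 1 to $s$ targets who qualify themselves and each other. This recovers the hardness shown in [17] for these rules. We now describe the easy rules explicitly, under an assumption that is implied by consensus.

**Theorem 3.** *Let $f$ be a regular rule under which a lone individual is socially qualified if and only if they qualify themselves. Then $\Pi_f$ is a cut property if and only if $f$ is a chain rule.*

**Proof.** ($\Leftarrow$) Put $S=\{\oplus,\oplus^*\}$ and $Z=\{\ominus^*,\oplus^*\}$. Let $R$ contain the links

- from $\oplus$ to $\ominus^*$ with a step in $D$,
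- from $\oplus$ to $\ominus$ with a step in $F$,
- from $\ominus$ to $\ominus$ with a step in $M$, and
- from $\ominus$ to $\ominus^*$ with a step in $L$.

Every route is a chain that ends in a target. Conversely, such a chain becomes a route when we stop it at its first target.

($\Rightarrow$) Let $(S,Z,R)$ describe $\Pi_f$. By deletion immunity, self-qualifiers are always socially qualified. We therefore consider only structures without the colour $\oplus^*$. A single vertex of any other colour is safe, so none of these three colours lies in $S\cap Z$.

If all such structures are safe, then $f$ is the liberal rule, which is the chain rule with four empty parameters. Otherwise, take an unsafe one and make all self-disqualifiers targets. The result is unsafe and uses only $\oplus$ and $\ominus^*$. So one of these colours is in $S$ and the other is in $Z$. After possibly exchanging $S$ with $Z$ and reversing all links, we have $\oplus\in S$ and $\ominus^*\in Z$.

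Every route induces an unsafe structure, so it contains $\ominus^*$. It also contains $\oplus$, since otherwise making all its individuals targets would contradict Observation 1. As $\ominus\notin S\cap Z$, the route starts with $\oplus$ or ends with $\ominus^*$. In either case some $\oplus$ precedes some $\ominus^*$. A closest such pair bounds a segment coloured $\oplus,\ominus,\dots,\ominus,\ominus^*$. This segment is itself a route, and we call routes of this form *reduced*.

Let $D$ be the set of steps of one-step reduced routes. Let $F$, $M$ and $L$ be the sets of first, middle and last steps of longer reduced routes. If a self-disqualifier $x$ is the only target, the reduced routes are exactly the chains ending in $x$. So these parameters describe $f$.

It remains to check the two inclusions. Take a reduced route with an inner individual $y$. Remove all other individuals and all qualifications between non-consecutive individuals, and make $y$ an additional target. The last individual is still socially qualified, so a reduced route exists. It can only be the initial segment ending in $y$. Hence $F\subseteq D$ and $M\subseteq L$. ∎

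**Corollary 1.** *Exactly 14 chain rules are monotone and satisfy consensus. For these rules, R-DGCDI is polynomial-time solvable. It is NP-hard for every other regular, monotone rule that satisfies consensus.*

**Proof.** By Theorems 2 and 3, only the count remains. If $F$ or $L$ is empty, we may set $F=M=L=\emptyset$ without changing the rule. Consider profiles that consist of a single path of at most three steps, in which only the first individual is a self-qualifier. With the normalization, the outcomes on these profiles determine all four parameters. They also give the following necessary conditions.

- Consensus excludes $\leftarrow$ from $D$ and $L$, and hence from $F$ and $M$.
- By monotonicity, each parameter that contains $\to$ also contains $\leftrightarrow$.
- Making the second individual a self-qualifier shows that $L\subseteq D$ and $M\subseteq F$.

So each parameter is one of $\emptyset\subset\{\leftrightarrow\}\subset\{\to,\leftrightarrow\}$, and
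$$M\subseteq F\cap L,\qquad F\cup L\subseteq D .$$

These conditions are also sufficient. Self-qualifiers are admitted and the end of every chain has a qualifier, which gives consensus. A new qualification between distinct individuals preserves all chains. If an individual on a chain becomes a self-qualifier, the final segment starting there is a chain.

There are 3 rules with $F=M=L=\emptyset$. There are 4 with $F=L=\{\leftrightarrow\}$, another 4 with $F\ne L$ both nonempty, and 3 with $F=L=\{\to,\leftrightarrow\}$. ∎

The 14 rules are $f^{\mathrm{LSR}}_0$, $f^{\mathrm{LSR}}_1$, $f^{\mathrm{LSR}}_2$, $f^{\mathrm{LSR}}$, and ten variants that require certain qualifications to be returned.

## 7 Classical control and bribery

### 7.1 Destructive deletion and destructive bribery

Let $\mathcal G$ consist of the 14 rules of Corollary 1 and the two constant rules *nobody* and *everybody*. For $g\in\mathcal G$, define $g^+$ by adding one more round: $x\in g^+(N)$ if and only if $x$ qualifies themselves or is qualified by a member of $g(N)$.

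**Theorem 4.** *The rules $g^+$ with $g\in\mathcal G$ are 16 distinct referral rules. For each of them, DGCDI, DGB and priced DGB are polynomial-time solvable. For every other referral rule, all three problems are NP-hard.*

**Proof.** For a rule $f$, define $\partial f$ as follows. Given $N$ and $y\in N$, add a silent individual $x$ whose only qualifier is $y$. Then $y\in\partial f(N)$ if and only if $x\in f(N\cup\{x\})$. The theorem follows from five facts.

*Fact 4.1: The rules $g^+$ are distinct referral rules.*

They inherit regularity and monotonicity from $g$, and consensus holds by definition. Upstream dependence is clear when $g$ is constant.

In the other 14 rules, each individual on a chain qualifies the next. So everyone on a chain to a qualifier of $x$ has a directed path to $x$. If $x$ is a self-disqualifier and lies on this chain, we can stop the chain at the predecessor of $x$. Hence the opinions of $x$ about others are irrelevant. This proves upstream dependence.

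A silent individual $x$ can only be the last individual of a chain. So for all $g\in\mathcal G$ and all silent $x$,
$$g(N)\setminus\{x\}=g(N\setminus\{x\}).\tag{2}$$
It follows that $\partial(g^+)=g$, and the 16 rules are distinct.

*Fact 4.2: All three problems are polynomial-time solvable for $g^+$.*

If $g$ is *nobody*, then $g^+$ is the liberal rule and the problems are trivial. Otherwise $g$ admits all self-qualifiers, so $g^+(N)$ is the set of individuals with a qualifier in $g(N)$.

Let $Q$ be the set of individuals who qualify a target. Deleting $U\subseteq N\setminus A^-$ succeeds exactly when $Q\cap g(N\setminus U)=\emptyset$. By monotonicity, bribed individuals may be made silent. By (2), silencing a set $U\subseteq N$ succeeds under the same condition.

All three problems are therefore priced $\Pi_g$-Deletion with target set $Q$. For DGCDI, we give the members of $A^-$ the price $\ell+1$. The property $\Pi_g$ is a cut property by Theorem 3, or trivially if $g$ is *everybody*. So Theorem 1 gives the algorithm.

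From now on, let $f$ be a referral rule.

*Fact 4.3: If all targets are silent, then $f$-DGB and $f$-DGCDI have the same answer.*

By monotonicity, bribed individuals may be made silent, so no target needs to be bribed. A silent non-target has no directed path to a target. By upstream dependence, silencing and deleting a set of non-targets have the same effect on the targets.

It therefore suffices to prove hardness of DGCDI with silent targets.

*Fact 4.4: If $g=\partial f$ is not in $\mathcal G$, then DGCDI with silent targets is NP-hard.*

The rule $g$ inherits regularity and monotonicity from $f$. Given an instance of $g$-R-DGCDI, add for each target $y$ a silent individual $x_y$ whose only qualifier is $y$. Let the individuals $x_y$ be the new targets.

After deleting $U\subseteq N$, the individual $x_y$ is socially qualified exactly when $y\in g(N\setminus U)$. Indeed, the other new individuals are irrelevant by upstream dependence, and consensus excludes $x_y$ if $y$ is deleted. So $g$-R-DGCDI reduces to our problem.

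By Theorem 2, it remains to show that $g\in\mathcal G$ whenever $\Pi_g$ is a cut property. There are three cases.

- Suppose $g$ admits a lone self-disqualifier. By monotonicity and deletion immunity, $g$ is *everybody*.
- Suppose $g$ admits no lone individual. If $g$ admitted someone in some profile, we could make everyone a self-qualifier and a target, contradicting Observation 1. So $g$ is *nobody*.
- Otherwise, $g$ admits a lone self-qualifier but no lone self-disqualifier. Then it admits all self-qualifiers. If $y$ has no qualifier, upstream dependence of $f$ lets us delete everyone except $y$ and the added individual $x$. So $g$ rejects $y$. Hence $g$ satisfies consensus, and $g\in\mathcal G$ by Theorem 3 and Corollary 1.

*Fact 4.5: If $g=\partial f\in\mathcal G$ and $f\ne g^+$, then DGCDI with silent targets is NP-hard.*

Both $f$ and $g^+$ admit all self-qualifiers. By upstream dependence, they therefore differ on some silent individual. By (2), the definition of $\partial f$ and monotonicity, $f$ admits every silent individual whom $g^+$ admits.

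So there is a profile over some set $N$ with a silent $x\in f(N)$ who has no qualifier in $g(N)$. Among all such examples, choose one in which the number $d$ of qualifiers of $x$ is minimum. Consensus excludes $d=0$, and the definition of $g$ excludes $d=1$. In particular, $g$ is not *everybody*.

Choose two qualifiers $a$ and $b$ of $x$. If $g$ is a chain rule, both are self-disqualifiers. If $g$ is *nobody*, we may make both self-qualifiers by monotonicity. In either case they have the same self-opinion.

Let $\Gamma$ be a graph without isolated vertices. Create one *shared* individual for each vertex. For each edge, take a copy of $N$ and identify $a$ and $b$ with its ends. The copies of $x$ are the targets. We show that the minimum number of deletions is $\operatorname{vc}(\Gamma)$.

($\ge$) By deletion immunity, a successful deletion meets every copy. Replacing each deleted non-shared individual by an end of their edge gives a vertex cover.

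($\le$) We first show that $g$ admits no qualifier of a target in the constructed profile. This is trivial for *nobody*. Otherwise, suppose a chain ends in such a qualifier, and stop it at the first individual who qualifies a target. All shared individuals qualify targets, so the shortened chain lies within one copy of $N$. It shows that a qualifier of $x$ belongs to $g(N)$, a contradiction.

Now delete a vertex cover. Every target is silent and has fewer than $d$ qualifiers, none of whom is admitted by $g$. By the minimality of $d$, no target is admitted by $f$. ∎

For example, $f^{\mathrm{LSR}}_3=(f^{\mathrm{LSR}}_2)^+$. For this rule, DGCDI and bribery are polynomial-time solvable, while R-DGCDI is NP-complete.

### 7.2 Group control by adding individuals

Regular rules are immune to destructive control by adding individuals. The constructive case has a short classification.

**Observation 2.** *Let $f$ be regular. If the status of every individual depends only on their self-opinion, then $f$ is immune to CGCAI. Otherwise, $f$-CGCAI is NP-hard.*

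**Proof.** The first part is clear. Otherwise, by deletion immunity, there is a profile over a set $J$ with some $x\in f(J)$ and $x\notin f(\{x\})$. Put $r=|J|-1$.

Given a Set Cover instance with bound $k$, let $T=A^+$ contain a copy of $x$ for each element. For each set, create a copy of $J\setminus\{x\}$, and connect the individuals of its elements to it as $x$ is connected in $J$. There are no other qualifications. Put $\ell=rk$.

Adding the copies that belong to a cover with at most $k$ sets succeeds, by deletion immunity. Conversely, by separability, every member of $A^+$ needs a neighbour among the added individuals. A successful attack thus yields a cover with at most $rk$ sets. The gap result in Section 2.2 gives NP-hardness. ∎

## 8 Separability cannot be dropped

**Theorem 5.** *Assume ETH. There is a polynomial-time computable rule that is symmetric, deletion-immune and monotone and satisfies consensus, and for which R-DGCDI is neither polynomial-time solvable nor NP-hard.*

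**Proof.** For $4^i\le j<4^{i+1}$, put $k(j)=2^{2^i}$. On a profile with $j\ge1$ self-qualifiers, let $f$ agree with $f^{\mathrm{LSR}}_{k(j)}$. If $j=0$, it admits nobody. The axioms hold because $k$ is nondecreasing. At most $n$ rounds need to be computed.

*The problem is not NP-hard.* Let $U$ be a minimum solution, and let $j$ self-qualifiers survive it. Note that $k(j)\ge2^{\sqrt j/2}$ for $j\ge1$.

If $j=0$ or $j\ge4\log_2^2n$, then $U$ is also a solution for $f^{\mathrm{LSR}}$. Every solution for $f^{\mathrm{LSR}}$ is a solution for $f$, so a minimum cut finds the optimum in this case.

Otherwise, $U$ contains at most $j$ self-disqualifiers, since deleting just the self-qualifiers is always a solution. We can then enumerate the surviving self-qualifiers and the deleted self-disqualifiers. Taking the best solution found solves the problem in time $n^{O(\log^2n)}$. NP-hardness would contradict ETH.

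*The problem is not in P.* For $k\ge3$, the property of $f^{\mathrm{LSR}}_k$ has the obstruction $\oplus\to\ominus^*$. It is a conflict between these two leaf colours.

To obtain an agreement between them, take two directed paths $s,y_1,\dots,y_{k-1},t$ and $s',y'_1,\dots,y'_{k-1},t'$, each coloured $\oplus,\ominus,\dots,\ominus,\ominus^*$. Identify $y_{k-1}$ with $y'_1$. Deleting this common individual is a solution, while deleting only $t$ or only $s'$ is not. Deleting both is a solution, because the distance from $s$ to $t'$ is $2k-2>k$.

Let $(\Gamma,\kappa)$ be a Vertex Cover instance with $\kappa\le|V|$, and put $m=|V|+|E|$. Choose the least $i\ge1$ with $4^i\ge4m$, and put $k=2^{2^i}=2^{O(\sqrt m)}$. Apply the construction of Lemma 1 to these two gadgets, using $\oplus\to\ominus^*$ for the hubs. This gives an equivalent instance for $f^{\mathrm{LSR}}_k$ with $O(km)$ individuals, at most $4m$ self-qualifiers, and budget $\kappa+3|E|\le3m$.

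Add isolated self-qualifying non-targets until there are $2\cdot4^i$ self-qualifiers. After any deletion within the budget, their number lies in $[4^i,4^{i+1})$. So $f$ agrees with $f^{\mathrm{LSR}}_k$ on all relevant profiles. A polynomial-time algorithm for $f$ would therefore solve Vertex Cover in time $2^{O(\sqrt m)}$, contradicting ETH. ∎

## 9 Conclusion

### 9.1 What makes the attacks hard

For regular rules, the separator algorithm known for LSR accounts for every easy case of relaxed destructive control, unless P = NP. Hardness arises whenever the membership of a target cannot be certified by a single path whose steps are checked one at a time.

For referral rules, ordinary destructive deletion and both versions of destructive bribery have the same boundary between polynomial time and NP-hardness. The gap between priced and unpriced destructive bribery found in [17] thus does not occur for these rules.

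### 9.2 Future work

The consensus-start-respecting rule and the iterative consensus rules lie outside our class. Theorem 5 shows that a classification covering them needs some replacement for separability. One candidate, for deletion-immune rules, is to require finitely many obstructions. We also leave open DGCDI and bribery for regular rules that are not referral rules, as well as microbribery, which changes single facts instead of deleting vertices.
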